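# Exact state evolution and bounded-degree optimality for extensive-rank symmetric matrix factorisation with entrywise side information

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix estimation has a mature algorithmic theory: a message-passing algorithm, a scalar recursion that tracks it, and a proof that no polynomial of bounded degree does better. When the rank is proportional to the dimension, the mean-field arguments behind this theory break down. Simulations indicate that a non-Gaussian prior can then be exploited only from an informative initialisation.

We establish the corresponding theory for $\mathbf Y=\sqrt{\lambda/N}\,\mathbf X\mathbf X^\intercal+\mathbf Z$, where $\mathbf X$ is $N\times\lfloor\alpha N\rfloor$ with i.i.d. sub-Gaussian entries and $\mathbf Z$ is Gaussian. The statistician also sees $\mathbf X$ through an i.i.d. entrywise channel, possibly uninformative. We give an algorithm with an exact scalar state evolution. For all finite $\alpha,\lambda>0$, the least fixed point of this recursion gives the optimal errors on $\mathbf X$ and $\mathbf X\mathbf X^\intercal$ among polynomials of bounded degree. The recursion involves one prior-independent function, defined by a Gaussian least-squares problem. It describes both the spectral denoising state and the informative state, and determines the spinodal of the algorithm. As an application, all patterns stored in a Hebbian matrix can be retrieved jointly, to any accuracy and at any load $\alpha$, from copies whose flip rate is below a threshold $\varepsilon_c(\alpha)$. This threshold is sharp for bounded-degree polynomials under arbitrarily weak synaptic noise, and $\varepsilon_c(\alpha)\sim1/(4\alpha\ln\alpha)$ at large load.

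## I. Introduction

Many data analysis tasks amount to writing an observed matrix as a product of structured factors. Dictionary learning, blind calibration and the recall of patterns from a synaptic matrix are of this kind. In each, the number of factors is naturally comparable with the dimension. The simplest model is

$$\mathbf Y=\sqrt{\frac\lambda N}\,\mathbf X\mathbf X^\intercal+\mathbf Z, \tag{1}$$

where $\mathbf X\in\mathbb R^{N\times M}$ has i.i.d. entries of law $P_X$, and $\mathbf Z$ is symmetric with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. We call the columns of $\mathbf X$ *patterns* and $\lambda$ the signal-to-noise ratio (SNR).

**The well known: message passing at rank one.** For $M=1$, approximate message passing alternates multiplication by $\mathbf Y$ with entrywise denoising. Each iterate behaves as the signal plus Gaussian noise, with an SNR given by a scalar recursion called state evolution [2, 3]. Montanari and Wein [4] proved that the resulting error is the best achievable by polynomials of bounded degree. One recursion thus describes both an algorithm and its barrier.

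**The challenge: message passing at extensive rank.** For $M\approx\alpha N$, the direct generalisation of this theory [5–7] leads to

$$q=1-\mathrm{mmse}(r),\qquad r=\frac{\lambda q}{1+\lambda\alpha(1-q^2)}, \tag{2}$$

where $\mathrm{mmse}(r)$ is the error in a scalar Gaussian channel. These equations neglect correlations that survive in the limit [9].

Barbier, Camilli, Ko and Okajima [1] explored the phase diagram of (1) and found two competing states. In the *denoising state*, the error is that of the rotational invariant estimator (RIE) [10], which only cleans eigenvalues. In the *informative state*, the individual patterns are recovered. Their Monte Carlo runs reached the second state only when started from the signal. They described the two states by unrelated methods, and left open the spinodal at which the second appears and the performance of message passing. They also predicted that an informative initialisation allows all patterns to be retrieved together, well above the Hopfield capacity.

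This paper treats these algorithmic questions, with the initialisation modelled as entrywise side information. The method makes precise the view in [1] that the model is a hybrid of a spin system and a matrix model. Iterates are indexed by series–parallel graphs. Parallel composition follows the rules of independent Gaussian variables, and series composition follows those of free random matrices.

## II. Setting, related literature and main contributions

Matrices are bold, and $\|\cdot\|$ is the Frobenius norm when applied to them. The letter $G$ denotes an independent standard Gaussian variable. Throughout, $\alpha,\lambda\in(0,\infty)$ are fixed, $M=\lfloor\alpha N\rfloor$ and $N\to\infty$.

### A. Factorisation with a cue: setting

Besides $\mathbf Y$, the statistician receives a *cue* $\mathbf C\in\mathbb R^{N\times M}$. The pairs $(X_{i\mu},C_{i\mu})$ are independent of $\mathbf Z$ and are i.i.d. copies of a sub-Gaussian pair $(X,C)$ with

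$$\mathbb EX=0,\qquad\mathbb EX^2=1,\qquad\mathbb E\,\mathrm{Var}(X\mid C)>0 .$$

These assumptions hold in every statement below. They allow Gaussian noise, bit flips and erasures. A constant $C$ gives the model of [1]. Errors are measured by

$$\mathrm{MSE}_X(\hat{\mathbf X})=\frac{\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2}{NM},\qquad \mathrm{MSE}_S(\hat{\mathbf S})=\frac{\mathbb E\|\mathbf X\mathbf X^\intercal-\hat{\mathbf S}\|^2}{MN^2}.$$

An estimator has *bounded degree* if its entries are polynomials in the entries of $(\mathbf Y,\mathbf C)$, of degree at most some $D$ independent of $N$. The coefficients may depend arbitrarily on $N$. The class contains any fixed number of steps of any iteration built from matrix products and polynomial non-linearities.

### B. Related works

**Extensive rank.** Message-passing algorithms for the non-symmetric problem were proposed in [6–8]. The calibration problem of [6] includes a noisy copy of a factor, as here. Maillard et al. [9] exposed the approximation made in [7] and computed its first corrections. Camilli and Mézard [12] studied the retrieval of one pattern at a time. Semerjian [11] conjectured that, without a cue, no bounded-degree estimator beats the RIE, and verified this up to degree three. The recent works [19, 20] address non-Gaussian noise. In [20], alternating entrywise and spectral steps are considered for a rotationally invariant signal. We know of no earlier rigorous state evolution for estimating the factor in (1) at extensive rank.

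**Methods.** The alternation of two steps with orthogonal errors comes from expectation consistent inference and from orthogonal and vector message passing [15–18], where the iterates are vectors. Our optimality proof follows the plan of [4], with series–parallel graphs in place of trees, and uses a triangularity argument related to [21]. The diagram basis is in the spirit of [22]. The principle that non-linear entrywise terms act as free noise appears in [23–25].

### C. Organisation and main contributions

$(i)$ Section III defines the algorithm and states its state evolution (Theorem 1).

$(ii)$ The same section gives the exact optimal errors of bounded-degree estimators, which the algorithm approaches arbitrarily closely (Theorem 2).

$(iii)$ Section IV derives the stability of the denoising state, the spinodal of the algorithm, and the threshold for collective retrieval. The conjecture of [11] follows for sub-Gaussian priors as the case without a cue.

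Section V develops the series–parallel calculus and analyses the algorithm. Section VI proves optimality. The appendices contain the combinatorial proofs and the Gaussian estimates.

## III. One recursion for both states

### A. The two transfer functions

The prior and the cue enter only through

$$\mathrm{mmse}(r)=\mathbb E\,\mathrm{Var}(X\mid C,\sqrt rX+G),\qquad W(r)=\Big(\frac1{\mathrm{mmse}(r)}-r\Big)^{-1}. \tag{3}$$

We have $0<\mathrm{mmse}(r)\le1/(1+r)$. Moreover $\mathrm{mmse}'(r)=-\mathbb E[\mathrm{Var}(X\mid C,\sqrt rX+G)^2]$ by [26], which is at most $-\mathrm{mmse}(r)^2$. Hence $W$ is continuous and non-increasing, with values in $(0,1]$.

The parameters $\alpha,\lambda$ enter through a *Gaussian model at level* $w\in(0,1]$. In it, $\mathbf X=\mathbf m+\boldsymbol\delta$, where $\mathbf m,\boldsymbol\delta$ are independent with i.i.d. centred Gaussian entries of variances $1-w$ and $w$. For a real polynomial $p$ in two non-commuting variables, write

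$$p[\mathbf m]=p\big(\mathbf Y/\sqrt N,\ \mathbf m\mathbf m^\intercal/N\big).$$

In the Gaussian model, define

$$v(w)=\inf_p\lim_N\mathrm{MSE}_X\big(p[\mathbf m]\,\mathbf m\big),\qquad e(w)=\inf_p\lim_N\mathrm{MSE}_S\big(Np[\mathbf m]\big),$$

$$F(w)=\frac1{v(w)}-\frac1w. \tag{4}$$

For each degree of $p$, these are finite least-squares problems. Their coefficients are polynomials in $\alpha,\sqrt\lambda,w$, computed by rule (11) below. The value $e(1)>0$ is the error of the RIE [11, Sec. IV B]. We have no closed form for $F$, but the following bounds suffice for our applications.

**Proposition 1.** *The function $F$ is non-increasing and lower semicontinuous in $w$, and non-decreasing in $\lambda$. The function $e$ is non-decreasing and upper semicontinuous in $w$, and $e(w)<e(1)$ for $w<1$. Put $d=1-\alpha/2$ for $\alpha\le1$ and $d=1/(2\alpha)$ for $\alpha\ge1$. For a constant $K$ depending only on $\alpha$,*

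$$\frac{\lambda(1-w)}{1+\lambda\alpha w(2-w)}\le F(w)\le\min\Big\{\lambda,\ \frac d{(1-d)w},\ K\frac{1-w}w\Big\}, \tag{5}$$

*and $e(w)\le w(2-w)/(1+\lambda\alpha w(2-w))$.*

The lower bound in (5) is the mean-field expression in (2) at $q=1-w$. It is attained by a polynomial $p$ of degree one.

### B. The algorithm

Consider the iteration

$$\mathbf m^0=\varphi_0(\mathbf C),\qquad\mathbf R^{t+1}=p_t[\mathbf m^t]\,\mathbf m^t,\qquad\mathbf m^{t+1}=\varphi_{t+1}(\mathbf C,\mathbf R^{t+1}), \tag{6}$$

where the polynomials $\varphi_t$ act entrywise. None of the polynomials depends on $N$, so a step costs $O(N^3)$ operations. We impose two conditions.

- A polynomial $\varphi$ is *orthogonal at level $r$* if $\varphi=\varphi(C,\sqrt rX+G)$ satisfies $\mathbb E\varphi=\mathbb E[G\varphi]=\mathbb E[(X-\varphi)\varphi]=0$. Its *error* is $\mathbb E(X-\varphi)^2$.
- A polynomial $p$ is *orthogonal at level $w$ with gain $r$* if, in the Gaussian model, $p[\mathbf m]\mathbf m-\sqrt r\,\mathbf X$ has unit norm and is orthogonal to $\mathbf X$ and $\mathbf m$. The inner product here is $\lim_N\mathbb E\,\mathrm{Tr}(\mathbf A^\intercal\mathbf B)/(NM)$.

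**Theorem 1 (state evolution).** *Let $\tilde r_0=0$. Suppose that each $\varphi_t$ is orthogonal at level $\tilde r_t$ with error $\tilde w_t$, and each $p_t$ is orthogonal at level $\tilde w_t$ with gain $\tilde r_{t+1}$. For every fixed $t\ge1$ and every polynomial $\chi$,*

$$\mathbb E\max_{\mu\le M}\Big|\frac1N\sum_{i\le N}\chi(X_{i\mu},C_{i\mu},R^t_{i\mu})-\mathbb E\chi\big(X,C,\sqrt{\tilde r_t}X+G\big)\Big|\longrightarrow0 .$$

*For every $t\ge0$ and every $p$, $\mathrm{MSE}_S(Np[\mathbf m^t])$ has the same limit as in the Gaussian model at level $\tilde w_t$.*

### C. The optimal errors

The infimum of the errors at level $r$ will turn out to be $W(r)$, and the supremum of the gains at level $w<1$ to be $F(w)$. This leads to

$$r_0=0,\qquad w_t=W(r_t),\qquad r_{t+1}=F(w_t). \tag{7}$$

By Proposition 1, $r_t$ increases to a limit $r_*\le\lambda$, and $w_t$ decreases to $w_*=W(r_*)>0$. Monotonicity and semicontinuity give $F(w_t)\to F(w_*)$ and $e(w_t)\to e(w_*)$. Thus $r_*$ is the least fixed point of $F\circ W$.

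**Theorem 2 (optimality).**

*(a) For every $\eta>0$, finitely many steps of an iteration (6), followed by a polynomial output step, give estimators with*

$$\lim_N\mathrm{MSE}_X\le\mathrm{mmse}(r_*)+\eta,\qquad\lim_N\mathrm{MSE}_S\le e(w_*)+\eta .$$

*(b) All bounded-degree estimators satisfy*

$$\liminf_N\mathrm{MSE}_X\ge\mathrm{mmse}(r_*),\qquad\liminf_N\mathrm{MSE}_S\ge e(w_*).$$

## IV. Exploring the algorithmic phase diagram

### A. Stability of the denoising state

Let $\mathrm{mmse}^\circ$ and $W^\circ$ be the functions (3) without a cue. Since $\mathrm{mmse}^\circ(r)=1-r+o(r)$, we have $W^\circ(r)=1-o(r)$. Hence there is $\bar r>0$, independent of $\lambda$, such that

$$K\,\frac{1-W^\circ(r)}{W^\circ(r)}\le\frac r2\qquad(0\le r\le\bar r). \tag{8}$$

**Corollary 1.** *Without a cue, no bounded-degree estimator asymptotically beats the RIE. If a sequence of cues satisfies $\mathrm{mmse}(r)\to\mathrm{mmse}^\circ(r)$ for every $r$, then $\sup_\lambda r_*\to0$ along it.*

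*Proof.* Without a cue, $w_0=1$ and $F(1)=0$, so $w_*=1$ and Theorem 2 applies. For the second claim, fix $0<r\le\bar r$. By (5) and (8), eventually $F(W(r))\le r$ for all $\lambda$. Monotonicity then gives $r_t\le r$ for all $t$. ∎

Weak cues therefore do not trigger factorisation, however large the SNR. In contrast, the solution $q=0$ of (2) is unstable whenever $\lambda>1+\lambda\alpha$. This instability was interpreted in [1] as an artefact, and it is absent from the exact recursion.

### B. The spinodal

Now use the cue only as an initialisation, so that $\varphi_t$ ignores $\mathbf C$ for $t\ge1$. By the argument of Section V C, the algorithm can follow

$$w_0=\mathbb E\,\mathrm{Var}(X\mid C),\qquad r_{t+1}=F(w_t),\qquad w_{t+1}=W^\circ(r_{t+1}) \tag{9}$$

to any accuracy for any fixed number of steps.

**Corollary 2.** *There is $\lambda_{\rm sp}(\alpha,P_X)\in(0,\infty]$ with the following properties.*

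*(a) If $\lambda<\lambda_{\rm sp}$, then $r_t\to0$ in (9) for every $w_0$.*

*(b) If $\lambda>\lambda_{\rm sp}$, there is $w_c>0$, bounded away from $1$ uniformly in $\lambda$, such that $r_t\to0$ for $w_0>w_c$. For $w_0<w_c$, we have $\lim_t r_t>0$ and $\lim_t e(w_t)<e(1)$.*

*(c) If $P_X$ has finite support, then $\lambda_{\rm sp}<\infty$ for every $\alpha$. For large $\lambda$ and sufficiently small $w_0$, both limiting errors are exponentially small in $\lambda$.*

*Proof.* The map $F\circ W^\circ$ is non-decreasing, so $(r_t)_{t\ge1}$ is monotone. Its limit is non-increasing in $w_0$ and non-decreasing in $\lambda$. Let $\lambda_{\rm sp}$ be the infimum of the $\lambda$ for which some $w_0$ gives a positive limit, and let $w_c$ be the supremum of these $w_0$.

By (8), the limit vanishes when $r_1\le\bar r$. By (5), this holds if $\lambda\le\bar r$ or if $K(1-w_0)/w_0\le\bar r$. A positive limit keeps $w_t$ away from $1$, again by (5). This proves (a) and (b).

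For finite support, $W^\circ(r)$ decays exponentially. The lower bound in (5) then gives $F(W^\circ(\lambda/2))\ge\lambda/2$ for large $\lambda$. Hence $w_0\le W^\circ(\lambda/2)$ implies $w_t\le W^\circ(\lambda/2)$ for all $t$. Since $\mathrm{mmse}^\circ\le W^\circ$ and $e(w)\le2w$, part (c) follows. ∎

### C. Collective retrieval at any load

Let $X=\pm1$ uniformly, and let $C$ be $X$ flipped with probability $\varepsilon\in(0,1/2]$. Then $\mathbf X\mathbf X^\intercal$ is the Hebbian matrix of a Hopfield network [13]. The usual dynamics recalls one pattern at a time and is predicted to fail above $\alpha\approx0.138$ [14]. Here the cues for all patterns are presented together.

**Corollary 3.** *For every $\alpha>0$ there is $\varepsilon_c(\alpha)\in(0,1/2)$ such that:*

*(a) If $\varepsilon<\varepsilon_c$ and $\eta>0$, an algorithm with $O(N^3)$ operations recovers every pattern up to $\eta N$ errors, with probability tending to one. It works for all sufficiently large $\lambda$, and from the noiseless Hebbian matrix.*

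*(b) If $\varepsilon>\varepsilon_c$, there is $c>0$ such that every bounded-degree estimator has $\liminf_N\mathrm{MSE}_X\ge c$ at every finite $\lambda$.*

*Moreover $\varepsilon_c(\alpha)\to1/2$ as $\alpha\to0$, and $\varepsilon_c(\alpha)=(1+o(1))/(4\alpha\ln\alpha)$ as $\alpha\to\infty$.*

*Proof.* The fixed point $r_*$ is non-decreasing in $\lambda$ and non-increasing in $\varepsilon$. Define

$$\varepsilon_c=\sup\{\varepsilon:\ r_*\to\infty\text{ as }\lambda\to\infty\}.$$

Theorem 2(b) gives (b). For (a), choose $\lambda$ with $\mathrm{mmse}(r_*)<\eta$ and take the signs of a sufficiently accurate estimator from Theorem 2(a). Theorem 1 controls all columns simultaneously. Data of higher SNR are reduced to this case by adding noise. Corollary 1 gives $\varepsilon_c<1/2$.

Put $\kappa(\varepsilon)=\sup_r r\,\mathrm{mmse}(r)$, which is less than one. If $r\,\mathrm{mmse}(r)\ge d$, the second upper bound in (5) gives $F(W(r))\le r$ for all $\lambda$. So $r_*$ stays bounded when $\kappa>d$.

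Conversely, $rW(r)\le\kappa/(1-\kappa)$ and $1-W(r)\ge(1-2\varepsilon)^2$. As $\lambda\to\infty$, the lower bound on $F(W(r))$ tends to $(1-W)/(\alpha W(2-W))$, locally uniformly in $r$. This limit exceeds $r$ everywhere if

$$2\alpha\kappa<(1-\kappa)(1-2\varepsilon)^2,$$

and in that case $r_*\to\infty$. For fixed $\varepsilon<1/2$, the condition holds at small $\alpha$.

It remains to estimate $\kappa$ as $\varepsilon\to0$. With $L=\ln((1-\varepsilon)/\varepsilon)$, Bayes' rule gives

$$\mathrm{mmse}(r)=4\varepsilon\,\mathbb E\big[(1+e^{2r+2\sqrt rG-L})^{-1}\big].$$

For fixed $\theta\in(0,1)$, the expectation tends to one at $r=(1-\theta)L/2$. For $r\ge(1+\theta)L/2$, it is at most $2e^{-c_\theta r}$ with $c_\theta>0$. Thus $\kappa\sim2\varepsilon\ln(1/\varepsilon)$. The two criteria now give $\varepsilon_c>0$ and its asymptotics. ∎

## V. The series–parallel calculus

### A. Diagrams

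Regard row and column indices as disjoint sets of labels, of types $\mathrm r$ and $\mathrm c$. Put $\alpha_{\rm r}=1$ and $\alpha_{\rm c}=\alpha$. A pair of row labels, possibly equal, carries $Z_{ij}$. A row–column pair carries $(X_{i\mu},C_{i\mu})$. These *sites* are independent.

A *diagram* $\gamma$ is a finite graph with typed vertices and two distinct ordered roots. It has no multiple edges and no column–column edges, and loops occur only at row vertices. Its $|\gamma|$ non-root, or *internal*, vertices are not isolated. Each edge $g$ is decorated by a centred function $f_g$. This is a polynomial in $Z$ on row–row edges, and a function of $(X,C)$ with all moments finite on the others. For distinct labels $u,v$, set

$$\Psi_\gamma(u,v)=N^{-|\gamma|/2}\sum_\iota\prod_gf_g(\text{site }\iota(g)).$$

The sum runs over injective type-preserving labellings that send the roots to $(u,v)$.

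In a non-zero term of a moment of $\Psi_\gamma$, each internal label occurs at least twice. All moments are therefore bounded. Also $\mathbb E\Psi_\gamma\Psi_{\gamma'}=(1+O(1/N))\langle\gamma,\gamma'\rangle$, where

$$\langle\gamma,\gamma'\rangle=\alpha^{\#\{\text{internal column vertices}\}}\sum_\pi\prod_g\mathbb E[f_gf'_{\pi(g)}] \tag{10}$$

and $\pi$ ranges over graph isomorphisms preserving roots and types.

Call a sequence of random matrices *admissible* if it is equivariant under permutations of row and of column labels, and its entries are polynomials of bounded degree in a fixed finite family of site functions. Expand an entry in products of orthonormal functions of distinct sites. Equivariance groups the terms into a fixed finite set of mutually orthogonal diagrams. Hence its $L^2$ norm, its largest coefficient and each of its $L^k$ norms, $2\le k<\infty$, are comparable. This also holds for quantities indexed by one label, viewed as constant in a second. The notation $O(\cdot)$ refers to any of these norms.

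### B. Two products on one space

A diagram is *series–parallel* (SP) if its graph is built from single edges by series and parallel composition between the roots. We use the following standard facts.

- Every vertex lies on a simple path between the roots.
- The internal vertices separating the roots, called *junctions*, cut the diagram uniquely into a chain of *blocks*, which are SP diagrams without junctions.
- The diagram is the parallel union of at most one edge between the roots and of *strands*, one for each component of its internal vertices. The strands are exactly the chains of at least two blocks.

Let $\mathcal H$ be the span of the SP diagrams, with inner product (10) and null vectors removed. It is the orthogonal sum $\mathcal H=\mathcal B\oplus\mathcal S$ of the spans of blocks and of strands. All subspaces below are direct sums over the types of the roots. Transposition exchanges the roots.

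**The entrywise product.** Fix the root types. Let $(G(s))_{s\in\mathcal S}$ be centred Gaussian with covariance $\langle s,s'\rangle$, independent of the variables on the root site. Identify the diagram with root edge $f$ and strands $s_1,\dots,s_k$ with the random variable

$$f\cdot{:}\,G(s_1)\cdots G(s_k)\,{:}$$

Colons denote the Wick product, and $f=1$ if there is no root edge. By (10), this identification is an isometry. It makes $\mathbb R\oplus\mathcal H$ a commutative algebra of random variables. In this algebra, $\mathcal B$ consists of the centred elements orthogonal to every $G(s)$.

**The matrix product.** Write chains as tensor products of blocks. The inner product of two chains of equal length is the product of the inner products of their letters, times $\alpha_\tau$ for each junction of type $\tau$. Adjoin to $\mathcal H$ an empty chain of unit norm for each type, and call the result $\mathcal T$. Write $a=a_\emptyset1+a^\circ$ with $a^\circ\in\mathcal H$. For composable chains, define

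$$(b_n\otimes\dots\otimes b_1)\star(c_1\otimes\dots\otimes c_l)=\sum_{j=0}^{\min(n,l)}\Big(\prod_{i\le j}\alpha_{\tau_i}\langle b_i^\intercal,c_i\rangle\Big)\,b_n\otimes\dots\otimes b_{j+1}\otimes c_{j+1}\otimes\dots\otimes c_l, \tag{11}$$

where $\tau_i$ is the type of the first root of $c_i$. This is the product rule of the free Fock space [27].

An admissible matrix $\mathbf A$ has *symbol* $a\in\mathcal T$ if

$$A_{uv}=\Psi_{a^\circ}(u,v)+O(N^{-1/2})\quad(u\ne v),\qquad A_{uu}=\sqrt N\,a_\emptyset+O(1).$$

The second condition is void when the two types differ.

**Proposition 2.** *Let $\mathbf A,\mathbf B$ have symbols $a,b$ and compatible types.*

*(a) The averages $N^{-1}\sum_{u\ne v}A_{uv}$, with $v$ fixed, are $O(N^{-1/2})$.*

*(b) The matrix with entries $A_{uv}B_{uv}-\langle a^\circ,b^\circ\rangle$ for $u\neq v$, and zero diagonal, has symbol $a^\circ b^\circ-\langle a^\circ,b^\circ\rangle$.*

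*(c) The matrix $\mathbf A\mathbf B/\sqrt N$ has symbol $a\star b$.*

The proof is in Appendix A. By iteration, (b) extends to all centred entrywise polynomials. Symbols are unique, so (c) also shows that $\star$ is associative.

Let $x$ and $z$ be the single edges decorated by $X$ and $Z$. The data matrix has symbol

$$y=\sqrt\lambda\,x\star x^\intercal+z .$$

The Gaussian model is the special case $\mathbf C=\mathbf m$ of our setting, so the limits in (4) exist.

### C. The two steps

**Lemma 1 (entrywise step).** *Among square-integrable $\varphi(C,\sqrt rX+G)$ with $\mathbb E[G\varphi]=0$, the minimum of $\mathbb E(X-\varphi)^2$ is $W(r)$. Polynomials orthogonal at level $r$ approach this value.*

*Proof.* Put $R=\sqrt rX+G$, $\xi=\mathbb E[X\mid C,R]$ and $u=\mathrm{mmse}(r)$. Since $X-\xi$ is orthogonal to $R$, we have $\mathbb E[\xi G]=\sqrt r\,u$. The constraint says that $\varphi$ is orthogonal to $\mathbb E[G\mid C,R]=R-\sqrt r\,\xi$, whose squared norm is $1-ru$. Projecting $\xi$ gives the error

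$$u+\frac{ru^2}{1-ru}=W(r).$$

The minimiser is centred. Polynomials are dense in $L^2(C,R)$ by sub-Gaussianity, and they remain dense under the two linear constraints. Optimal rescaling gives $\mathbb E[(X-\varphi)\varphi]=0$ without increasing the error. ∎

For a transposition-invariant subspace $\mathcal V\subset\mathcal B$, let $\mathrm{alg}(\mathcal V)$ be the $\star$-algebra generated by $y$, $\mathcal V$ and the empty chains.

**Lemma 2 (matrix step).** *Suppose that $\mathcal V$ is finite-dimensional, $\mathcal V\perp z$, and $w=\mathrm{dist}^2(x,\mathcal V)>0$. Then*

$$\sup\{c^2:\ cx+s\in\mathrm{alg}(\mathcal V),\ s\in\mathcal S,\ \|s\|\le1\}=F(w),$$

$$\mathrm{dist}^2\big(x\star x^\intercal,\mathrm{alg}(\mathcal V)\big)=\alpha e(w).$$

*The same holds with $z$ replaced by any symmetric row–row element of $\mathcal B$ of unit norm.*

*Proof.* Let $m$ be the projection of $x$ on $\mathcal V$, and put $\delta=x-m$.

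First take $\mathcal V=\mathrm{span}(m,m^\intercal)$ and call its algebra $\mathcal M$. By (11), inner products between expressions in $x,m,z$ depend only on the Gram matrix of these letters and their transposes. They therefore agree with those of the Gaussian model. This gives the second identity, and also $\mathrm{dist}^2(x,\mathcal M)=v(w)$, which is positive by Appendix C.

The row–column elements of $\mathcal M$ orthogonal to $m$ are exactly the $a=c\delta+s$ with $cx+s\in\mathcal M$ and $s\in\mathcal S$. Hence

$$w-v(w)=\sup_a\frac{\langle a,\delta\rangle^2}{\|a\|^2}=\sup\frac{c^2w^2}{c^2w+\|s\|^2},$$

with an empty supremum equal to zero. This rearranges to the first identity.

In general, let $\mathcal W$ be the orthogonal complement of $m,m^\intercal$ in $\mathcal V$. It is orthogonal to $x,m,z$ and their transposes. Consider the span of the concatenations

$$a_0\otimes\omega_1\otimes a_1\otimes\dots\otimes\omega_n\otimes a_n,\qquad a_i\in\mathcal M,\quad\omega_i\in\mathcal W,\quad n\ge0 .$$

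Left multiplication by $a\in\mathcal M$ replaces $a_0$ by $a\star a_0$, because contractions stop at $\omega_1$. Left multiplication by $\omega\in\mathcal W$ prepends $\omega$, and may add a multiple of $a_1\otimes\dots\otimes a_n$. The span therefore contains $\mathrm{alg}(\mathcal V)$.

Project orthogonally on the chains whose letters lie in the span of $x,m,z$ and their transposes. This kills every term with $n\ge1$, so it maps $\mathrm{alg}(\mathcal V)$ into $\mathcal M$. It fixes $x$ and $x\star x^\intercal$, and maps $\mathcal S$ contractively into itself. Thus $\mathcal W$ changes neither quantity. ∎

*Proof of Theorem 1.* We show by induction that $\mathbf m^t$ has a symbol $m_t\in\mathcal B$ with $\langle x-m_t,m_t\rangle=0$ and $\|x-m_t\|^2=\tilde w_t$. For $t=0$, the symbol is a single edge.

Given the claim at time $t$, expressions in $x,m_t,z$ have the same inner products as in the Gaussian model. This proves the assertion on $\mathrm{MSE}_S$. The symbol of $\mathbf R^{t+1}$ has its block part in $\mathrm{span}(x,m_t)$. Orthogonality of $p_t$ then makes this symbol $\sqrt{\tilde r_{t+1}}\,x+s$, with $s\in\mathcal S$ of unit norm.

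By Proposition 2(b), $\mathbf m^{t+1}$ has symbol $\varphi_{t+1}(C,\sqrt{\tilde r_{t+1}}X+G(s))$. This variable is centred and orthogonal to $G(s)$, hence to every $G(s')$. It lies in $\mathcal B$, which closes the induction.

Likewise, $\chi(\mathbf X,\mathbf C,\mathbf R^t)$ minus its limiting mean has a symbol. Each column average is $O(N^{-1/2})$ in $L^4$, so the expected maximum over columns is $O(N^{-1/4})$. ∎

*Proof of Theorem 2(a).* If $w_0=1$, then $r_*=0$ and $w_*=1$. The zero estimator and a polynomial in $\mathbf Y$ suffice.

Otherwise, Lemmas 1 and 2 provide polynomials whose errors and gains are arbitrarily close to $W(\tilde r_t)$ and $F(\tilde w_t)$. At level zero, averaging over $G$ makes $\varphi_0$ a function of $C$ alone. Now $W$ is continuous, and $F$ is monotone and lower semicontinuous. By induction, $(\tilde r_t,\tilde w_t)$ can be made arbitrarily close to $(r_t,w_t)$ for any fixed $t$.

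Take $t$ large. Output a polynomial approximation of $\mathbb E[X\mid C,\sqrt{\tilde r_t}X+G]$, evaluated at $(\mathbf C,\mathbf R^t)$, and a nearly optimal $Np[\mathbf m^t]$. Theorem 1 gives their errors. ∎

## VI. Optimality among polynomials of bounded degree

Let $\mathcal V_0\subset\mathcal B$ be spanned by the single edges decorated by functions of $C$, and their transposes. Let $\mathcal A\subset\mathcal T$ be the smallest subspace that contains $y$, $\mathcal V_0$ and the empty chains, and is closed under transposition, $\star$ and centred entrywise products.

**First reduction: from polynomials to series–parallel expressions.** A general polynomial estimator also contains diagrams that are not SP. The next result, proved in Appendix B, shows that they do not help.

**Proposition 3.** *Let $\mathbf f$ be an equivariant bounded-degree estimator whose off-diagonal entries are bounded in $L^2$. Every subsequential limit of its SP part belongs to $\mathcal A$. Moreover, $z\notin\mathcal A$.*

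The best estimator of degree $D$ is an orthogonal projection of the target. It is therefore equivariant, with bounded off-diagonal entries for the targets $\mathbf X$ and $\mathbf X\mathbf X^\intercal/\sqrt N$. Off the diagonal, these targets are the SP diagrams $x$ and $x\otimes x^\intercal=x\star x^\intercal-\alpha1$. They are orthogonal to all non-SP diagrams. Theorem 2(b) thus reduces to

$$\mathrm{dist}^2(x,\mathcal A)\ge\mathrm{mmse}(r_*),\qquad\mathrm{dist}^2(x\star x^\intercal,\mathcal A)\ge\alpha e(w_*). \tag{12}$$

**Second reduction: from series–parallel expressions to the recursion.** We generate $\mathcal A$ by applying the two products in turn. Define:

- $\mathcal A_t=\mathrm{alg}(\mathcal V_t)$;
- $\mathcal L_t$, the elements of $\mathcal A_t\cap\mathcal H$ whose block part lies in $\mathrm{span}(x,x^\intercal,z)$;
- $\mathcal E_{t+1}$, the centred entrywise polynomials in elements of $\mathcal V_0$ and $\mathcal L_t$;
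- $\mathcal V_{t+1}=\mathcal E_{t+1}\cap\mathcal B$.

These spaces lie in $\mathcal A$ and increase with $t$. By (11), block parts of elements of $\mathcal A_t$ lie in $\mathcal V_t+\mathrm{span}(x,x^\intercal,z)$. Therefore

$$\mathcal A_t\cap\mathcal H=\mathcal V_t+\mathcal L_t\subset\mathcal E_{t+1}.$$

Conversely, let $\varphi=\varphi(C,\ell_1,\dots,\ell_n)\in\mathcal E_{t+1}$, and put $\ell=\sum_i\mathbb E[\partial_i\varphi]\,\ell_i\in\mathcal L_t$. Gaussian integration by parts shows that $\varphi-\ell$ is orthogonal to every $G(s)$. Hence

$$\mathcal E_{t+1}\subset\mathcal V_{t+1}+\mathcal L_t\subset\mathcal A_{t+1}.$$

So $\bigcup_t\mathcal A_t$ is closed under both products and equals $\mathcal A$.

We claim that

$$\mathcal V_t\perp z,\qquad\mathrm{dist}^2(x,\mathcal V_t)\ge w_t. \tag{13}$$

This holds at $t=0$. Assume it at time $t$, and let $\varphi\in\mathcal E_{t+1}$.

*Row–row type.* Here the $\ell_i$ and $z$ are jointly Gaussian, so $\ell$ is the projection of $\varphi$ on $\mathbb Rz\oplus\mathcal S$. If $\varphi\in\mathcal B$, then $\ell$ is a multiple of $z$. Since $z\notin\mathcal A$, it vanishes, and $\varphi\perp z$.

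*Row–column type.* Each element $cx+s$ of $\mathcal L_t$ involves only a finite-dimensional part of $\mathcal V_t$. Lemma 2 and the monotonicity of $F$ give

$$c^2\le F(w_t)\|s\|^2=r_{t+1}\|s\|^2 .$$

On the span of the $\ell_i$, the coefficient $c$ is thus a linear functional of $s$, with squared norm $r\le r_{t+1}$. In a suitable orthonormal basis of the $s$'s, the observations become $\sqrt rX+G$ and further Gaussians independent of $(X,C,G)$. Averaging over the latter can only reduce the error. Therefore

$$\|x-\varphi\|^2\ge\mathrm{mmse}(r_{t+1}). \tag{14}$$

If $\varphi\in\mathcal B$, then also $\mathbb E[G\varphi]=0$, and Lemma 1 gives $\|x-\varphi\|^2\ge W(r)\ge w_{t+1}$. This proves (13).

Inequality (14) gives the first half of (12). Lemma 2, (13) and the monotonicity of $e$ give the second. Theorem 2 is proved. ∎

## VII. Conclusion and perspectives

At extensive rank, the optimal errors of bounded-degree estimators are governed by the scalar map $F\circ W$. One of its factors is a single-site problem that carries the prior and the cue. The other is a Gaussian matrix problem that carries the load and the SNR. The denoising and informative states of the algorithm belong to this one recursion, and the mean-field expression (2) appears as the lowest-degree approximation of $F$.

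The results have clear limits. The lower bounds concern bounded degree and finite SNR, and do not cover all polynomial-time algorithms. We have not shown that the algorithm is Bayes-optimal, nor that its spinodal coincides with that of Monte Carlo dynamics. In particular, the equilibrium conjecture of [1] is not decided here. A closed form for $F$ would turn the thresholds into explicit curves. We expect the calculus to extend to non-symmetric factorisation, with a third type of vertex.

## Appendix A: Proof of the calculus (Proposition 2)

**Averages.** The roots of an SP diagram are not isolated. In $N^{-1/2}\sum_u\Psi_\gamma(u,v)$, the first root therefore behaves as an internal vertex, and the second moment is bounded. This proves (a).

**Power counting.** Multiply two diagram sums, and group the terms according to which vertices receive equal labels. On an edge that now occurs twice, expand

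$$ff'=\mathbb E[ff']+(ff'-\mathbb E[ff']).$$

The edge is then either deleted, with a factor $\mathbb E[ff']$, or kept with a centred decoration. Call a summed vertex *erased* if it is left isolated. Summing over its label gives $\alpha_\tau N+O(1)$, where $\tau$ is its type. What remains is a diagram. Every summation index carries a factor $N^{-1/2}$, so the coefficient of this diagram is

$$N^{(E-I)/2}\Big(\alpha^{E_{\rm c}}\prod_{\rm deleted}\mathbb E[ff']+O(1/N)\Big). \tag{A1}$$

Here $I$ counts the summation indices lost through coincidences, $E$ the erased vertices, and $E_{\rm c}$ the erased column vertices.

**Entrywise products.** In $\Psi_\gamma(u,v)\Psi_{\gamma'}(u,v)$, every erased vertex is shared by the two diagrams, so $E\le I$. Equality means that every shared internal vertex is erased. All its edges are then doubled, and its neighbours are shared as well. The coincidences thus match whole strands isomorphically.

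By (10) and (A1), the leading terms are the partial pairings of strands of $\gamma$ with strands of $\gamma'$, each pair weighted by its inner product. Root edges multiply as functions. This is the multiplication rule for Wick products. The other terms are $O(N^{-1/2})$, and Hölder's inequality controls the remainders of $\mathbf A$ and $\mathbf B$. This proves (b).

**Matrix products.** For $u\ne v$, consider

$$N^{-1/2}\sum_{k\ne u,v}\Psi_\gamma(u,k)\Psi_{\gamma'}(k,v).$$

An internal vertex of one diagram may now coincide with the outer root of the other. Let $J$ be the number of shared vertices, other than $k$, that are not erased. Then

$$E-I=\mathbf 1(k\text{ is erased})-J .$$

Suppose that $\gamma'$ is SP and $k$ is erased. Follow a path in $\gamma'$ from $k$ to $v$. Its first non-erased vertex is reached by a doubled edge, so it is shared and $J\ge1$. The same holds if $\gamma$ is SP. Hence $E-I\le0$ when either diagram is SP, and $E-I\le1$ always. The remainders of $\mathbf A$ and $\mathbf B$ are combinations of diagrams with coefficients $O(N^{-1/2})$. They therefore contribute $O(N^{-1/2})$.

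Now let both diagrams be SP, with $E=I$. There are two cases.

*The vertex $k$ is not erased, and $J=0$.* From any erased vertex there is a path in $\gamma'$ to $v$ avoiding $k$. Its first non-erased vertex would contribute to $J$. So there are no coincidences, and we obtain $\gamma\otimes\gamma'$.

*The vertex $k$ is erased, and $J=1$.* Let $o$ be the vertex counted by $J$. In each diagram, $o$ is the only non-erased neighbour of the erased set. It is therefore a junction or the outer root. Every vertex lies on a simple path between the roots, so the erased set consists exactly of the vertices on the $k$ side of $o$. The coincidences then match the last $j$ blocks of $\gamma$, transposed, with the first $j$ blocks of $\gamma'$, for some $j\ge1$. Summing (A1) over these isomorphisms gives the $j$th term of (11). Full contraction of both chains is excluded because $u\ne v$.

The indices $k=u$ and $k=v$ contribute $a_\emptyset b^\circ+b_\emptyset a^\circ$, up to $O(N^{-1/2})$. Finally, (a) and (b) show that the diagonal entries of $\mathbf A\mathbf B/\sqrt N$ equal

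$$\sqrt N\big(a_\emptyset b_\emptyset+\alpha_\tau\langle a^{\circ\intercal},b^\circ\rangle\big)+O(1),$$

where $\tau$ is the type of $k$. This is the empty-chain term of (11), and (c) follows. ∎

## Appendix B: Reduction to series–parallel expressions (Proposition 3)

By linearity, we may decorate row–row edges by Hermite polynomials. The sum of their degrees is the *$Z$-degree*. We may also take each row–column decoration to be either *visible*, meaning a function of $C$, or *hidden*, meaning of zero conditional mean given $C$. A diagram is visible if it has no hidden edge. The orthogonal projection $\mathrm{Vis}$ on visible diagrams replaces each row–column decoration by its conditional mean given $C$.

An *observable* is an admissible matrix whose entries are polynomials of bounded degree in $\mathbf Y$, with coefficients depending only on $\mathbf C$. By Proposition 2, each element of $\mathcal A$ is the symbol of an observable.

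**Lemma 3.** *Let $f$ be an off-diagonal entry of an observable, bounded in $L^2$. If $\mathbb E[f\Psi_\gamma]\to0$ for all visible SP diagrams $\gamma$, then the same holds for all SP diagrams. This is also true along subsequences.*

*Proof.* Let $D$ bound the degree of $f$ in $\mathbf Y$. The expectation vanishes when the $Z$-degree of $\gamma$ exceeds $D$. We use downward induction on the $Z$-degree.

Let $\gamma$ have a hidden edge $\{i,\mu\}$, with decoration $h$. For polynomials $Q$ of degree at most $2D$,

$$\mathbb E[h\,Q(X)\mid C]=\sum_{k=1}^{2D}h_k(C)\,\mathbb E[Q^{(k)}(X)\mid C]. \tag{B1}$$

Indeed, the functionals $Q\mapsto\mathbb E[Q^{(k)}(X)\mid C]$, $0\le k\le2D$, are triangular on monomials, and the left side vanishes on constants. The $h_k$ are polynomials in conditional moments, so all their moments are finite.

Fix a labelling of $\gamma$. Gaussian integration by parts turns its Hermite factors into derivatives of $f$ in the entries of $\mathbf Y$. Apply (B1) to the variable $X_{i\mu}$, on which this derivative of $f$ depends only through $\mathbf Y$. By the chain rule, each derivative in $X_{i\mu}$ of positive order is a finite sum of operators

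$$N^{-(n+l)/2}P(X_{i\mu})\sum_{j_1,\dots,j_n\ne i}X_{j_1\mu}\cdots X_{j_n\mu}\ \partial_{Y_{ij_1}}\cdots\partial_{Y_{ij_n}}\partial_{Y_{ii}}^{\,l},\qquad n+l\ge1,$$

where $P$ is a fixed polynomial. Convert all derivatives back into Hermite factors, rescaled on the diagonal.

This writes $\mathbb E[f\Psi_\gamma]$ as a finite combination of terms $\mathbb E[f\Psi_{\gamma'}]$. Each $\gamma'$ is obtained by redecorating or deleting $\{i,\mu\}$, adding $n$ paths $i$–$j$–$\mu$ and a loop of Hermite degree $l$ at $i$, and resolving coincidences as in Appendix A. Hermite degrees add on coinciding edges, because they count derivatives. So $\gamma'$ has larger $Z$-degree than $\gamma$. Its coefficient is $O(N^{(E-I-l)/2})$.

The vertices $i,j_1,\dots,j_n$ carry Hermite factors and cannot be erased. Only $\mu$ can be, and only if it is internal. In that case it has a neighbour $j\ne i$ in $\gamma$, and erasing $\mu$ requires one of the new indices to equal $j$. Thus $E-I-l\le0$, with equality in only two cases.

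- *$E=I=l=0$.* The edge $\{i,\mu\}$ is replaced by $n\ge1$ parallel paths of length two, possibly together with an edge.
- *$E=I=1$ and $l=0$.* Any further new index would leave an edge at $\mu$, so $n=1$ and $\mu$ has degree two in $\gamma$. The path $i$–$\mu$–$j$ is replaced by an edge $\{i,j\}$, merged with an existing one if necessary.

In both cases $\gamma'$ is SP, and the induction hypothesis applies. All other terms are $O(N^{-1/2})$ by the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *Every visible element of $\mathcal H$ equals $\mathrm{Vis}(g)$ for some $g\in\mathcal A\cap\mathcal H$.*

*Proof.* Let $\gamma$ be a visible SP diagram of $Z$-degree $n$. We first find a *lift* $g\in\mathcal A\cap\mathcal H$ such that $g-\gamma$ has $Z$-degree less than $n$, and vanishes if $n=0$. We use induction on the number of edges.

A visible row–column edge lies in $\mathcal V_0$. A row–row edge of degree $n$ is lifted by the centred $n$th entrywise power of $y^\circ=z+\sqrt\lambda\,x\otimes x^\intercal$.

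Otherwise, $\gamma$ is a series or parallel composition of smaller diagrams $\gamma_1,\gamma_2$. Up to a scalar, the corresponding product of $\gamma_1$ and $\gamma_2$ is $\gamma$ plus visible SP diagrams with fewer edges and $Z$-degree at most $n$. Take the same product of the two lifts, remove its scalar part, and subtract the lifts of those smaller diagrams. The result is a lift of $\gamma$.

Now $\mathrm{Vis}(g)-\gamma$ is visible and has smaller $Z$-degree. Induction on $n$ completes the proof. ∎

*Proof of Proposition 3.* Let $a\in\mathcal H$ be a subsequential limit of the SP part of $\mathbf f$. By Lemma 4, choose $g\in\mathcal A\cap\mathcal H$ with $\mathrm{Vis}(g)=\mathrm{Vis}(a)$. Subtract from $\mathbf f$ an observable with symbol $g$ and apply Lemma 3. This gives $a=g\in\mathcal A$.

Lemma 3 also shows that $\mathrm{Vis}$ is injective on $\mathcal A\cap\mathcal H$. Let $\bar x\in\mathcal V_0$ be the edge decorated by $\mathbb E[X\mid C]$. If $z$ were in $\mathcal A$, then so would be $x\otimes x^\intercal-\bar x\otimes\bar x^\intercal$. This element has zero visible part. It is non-zero because $\|\bar x\|<1$, a contradiction. ∎

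## Appendix C: Properties of the matrix transfer function (Proposition 1)

### 1. Upper bounds on $F$

We work in the Gaussian model at finite $N$. This part does not use Lemma 2.

Condition on $\mathbf m$ and on all entries of $\boldsymbol\delta$ except $\delta_{11}$. The Fisher information of $\mathbf Y$ about $\delta_{11}$ is

$$\frac\lambda N\Big(\sum_{j\ne1}X_{j1}^2+2X_{11}^2\Big),$$

whose mean tends to $\lambda$. The van Trees inequality [28] bounds the Bayes error below by the inverse of the prior information plus the mean Fisher information. With Jensen's inequality, it gives $v(w)\ge(1/w+\lambda)^{-1}>0$. Thus $F\le\lambda$.

For antisymmetric $\mathbf K\in\mathbb R^{M\times M}$, let $D_{\mathbf K}$ be differentiation along the vector field $\mathbf X\mapsto\mathbf X\mathbf K$. This field is divergence-free and preserves $\mathbf X\mathbf X^\intercal$. Integration by parts against the Gaussian law of $\mathbf X$ given $\mathbf m$ yields, for every polynomial $\psi$,

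$$\mathbb E\big[\,wD_{\mathbf K}\psi+\psi\,\mathrm{Tr}(\mathbf m^\intercal\mathbf X\mathbf K)\ \big|\ \mathbf Y,\mathbf m\big]=0. \tag{C1}$$

Take $\psi=1$. The projection of $\boldsymbol\delta$ on the space $\{\mathbf m\mathbf K\}$ then has zero conditional mean. Every estimator therefore has squared error at least $w$ times the dimension of this space. For $w<1$, the dimension is almost surely

$$\binom M2-\binom{(M-N)_+}2=(1-d+o(1))NM .$$

Hence $v(w)\ge(1-d)w$, which also holds at $w=1$, where $v=1$. This is the second upper bound in (5).

Next take $\psi=\mathbf X\mathbf K$, and sum (C1) over the elementary antisymmetric matrices. Their squares sum to $-(M-1)\mathbf I$, so

$$(M-1)\,w\,\mathbb E[\mathbf X\mid\mathbf Y,\mathbf m]=\mathbb E\big[\mathbf X(\mathbf X^\intercal\mathbf m-\mathbf m^\intercal\mathbf X)\mid\mathbf Y,\mathbf m\big].$$

The matrix inside the last expectation has norm at most $2\|\mathbf X\|_{\rm op}^2\|\mathbf m\|$. The moments of $\|\mathbf X\|_{\rm op}/\sqrt N$ are bounded. Hence $1-v(w)\le K'(1-w)/w^2$, with $K'$ depending only on $\alpha$. This gives the third upper bound near $w=1$. The second bound extends it to all $w$, after enlarging $K$.

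### 2. Explicit estimators

Let $m$ and $\delta$ be the symbols of $\mathbf m$ and $\boldsymbol\delta$. The algebra generated by $y,m,m^\intercal$ contains

$$a=z+\sqrt\lambda\,b,\qquad b=\delta\otimes m^\intercal+m\otimes\delta^\intercal+\delta\otimes\delta^\intercal,\qquad\|b\|^2=\alpha w(2-w).$$

By (11),

$$a\star m+\sqrt\lambda(1-w)m=\sqrt\lambda(1-w)x+a\otimes m .$$

The last term lies in $\mathcal S$ and has squared norm $(1-w)(1+\lambda\alpha w(2-w))$. Lemma 2 gives the lower bound in (5). Projecting $b=x\otimes x^\intercal-m\otimes m^\intercal$ on $a$ gives the stated upper bound on $e$.

### 3. Monotonicity and semicontinuity

For fixed $p$, the limits in (4) are polynomials in $w$. So $v$ and $e$ are upper semicontinuous, and $F$ is lower semicontinuous.

In the Gaussian model, the space of row–column blocks is infinite-dimensional. For $w'<w$, it contains nested finite-dimensional subspaces at squared distances $w$ and $w'$ from $x$. Lemma 2 gives $F(w')\ge F(w)$ and $e(w')\le e(w)$.

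For $\lambda<\lambda'$, adjoin to $\mathcal V$ a symmetric unit block $\omega\perp z$, such as the edge decorated by $(Z^2-1)/\sqrt2$. The algebra at SNR $\lambda'$ then contains

$$\sqrt{\lambda/\lambda'}\,y+\sqrt{1-\lambda/\lambda'}\,\omega=\sqrt\lambda\,x\star x^\intercal+\tilde z,$$

where $\tilde z\in\mathcal B$ is symmetric with unit norm. Applying Lemma 2 at both SNRs shows that $F$ is non-decreasing in $\lambda$.

Finally, let $\rho$ be the residual of $x\star x^\intercal$ after projection on the closure of the polynomials in $y$. It lies in the closed span of the chains in $x,x^\intercal,z$, and is orthogonal to the empty chain. Since $m-(1-w)x$ is orthogonal to $x$,

$$\langle\rho,m\otimes m^\intercal\rangle=(1-w)^2\langle\rho,x\otimes x^\intercal\rangle=(1-w)^2\alpha e(1).$$

This is positive for $w<1$. Adding a small multiple of $m\otimes m^\intercal$ therefore lowers the error strictly, and $e(w)<e(1)$. ∎
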